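# The Minimax Cost of Learning Equilibria in Markov Games and Causal Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal Markov Games (CMGs) extend Markov games with unobserved confounders, which reach each agent as a private natural action, or intuition. The guarantee given with this model for learning an equilibrium exceeds its Markov-game counterpart by a factor of $A$, the number of joint actions. Whether this cost is real depends on the optimal rates for both models, and we determine both. Consider a fixed number $n\ge2$ of agents, horizon $H$, $S$ states, and $T$ intuition values per agent, revealed post hoc. For large action sets and small $\epsilon$, the minimax number of episodes needed to find an $\epsilon$-equilibrium is

$$\widetilde\Theta\Big(\frac{H^3SA}{\epsilon^2}\cdot T\min\{H,T^{n-1}\}\Big).$$

At $T=1$, this settles the rate for Nash equilibria of general-sum Markov games at $\widetilde\Theta(H^3SA/\epsilon^2)$. For $T>1$ there are two regimes. At long horizons, counterfactual reasoning costs the full factor $T^n$. At shorter horizons the optimal rate is quartic in $H$, and observing intuitions does not improve it. The main step is a lower bound built on games in which every approximate equilibrium reveals the end of a hidden path.

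## 1 Introduction

Agents that share an environment must often learn to act from experience alone. The Markov game [Shapley, 1953] is the usual model, and a basic question is how many episodes it takes to reach an approximate Nash equilibrium. With $A=\prod_iA_i$ joint actions, optimistic value iteration needs $\widetilde O(H^4S^2A/\epsilon^2)$ episodes [Liu et al., 2021]. The lower bound inherited from single-agent learning is only $\Omega(H^3S\max_iA_i/\epsilon^2)$ [Domingues et al., 2021].

Real agents also have intuitions, driven by latent factors that affect rewards and transitions. Maiti and Bareinboim [2026] model this with Causal Markov Games, in which a policy may condition on the action the agent would naturally have taken. When intuitions are logged post hoc, they learn a Causal Nash Equilibrium from $\widetilde O(H^4S^2A^2/\epsilon^2)$ episodes, and they note the extra factor of $A$. When the opponent's intuition is hidden, they prove asymptotic convergence under identification assumptions. Upper bounds alone cannot show what counterfactual reasoning costs. The next example suggests an answer.

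**Example 1.1 (Irreversible treatment).** Two clinicians follow a patient for $H$ visits. At each visit, each privately forms one of $T$ impressions. The first selects a drug. The second decides whether to operate, and how. An operation ends the episode, and its outcome depends on both impressions and both choices.

Suppose $T\ge H$. A policy that operates on a $1/H$ fraction of impressions keeps the episode running long enough for all stages to matter. There are $H$ disjoint sets of such impressions, and each calls for its own table of $T$ drug choices. Yet an episode shows the outcome of at most one operation. This suggests a cost $HT$ times that of the game without impressions. □

This count is not a proof, because a learner may return *any* equilibrium and ignore most of the table. A lower bound needs games in which all equilibria are hard to find. Our contributions are as follows.

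1. We prove that Nash learning in general-sum Markov games requires $\widetilde\Omega(H^3SA/\epsilon^2)$ episodes, for every $\epsilon\le H/\mathrm{polylog}(A)$ (Thm. 2.3).
2. We prove that intuitions multiply this lower bound by $T\min\{H,T^{n-1}\}$ at small $\epsilon$. This holds even if they are independent across agents and revealed post hoc (Thm. 2.3).
3. We match both bounds with one algorithm (Sec. 3). For $H\le T^{n-1}$, it needs no observed intuitions and no identification assumptions.

### 1.1 Preliminaries

**Notation.** Agent $i$ has action set $\mathcal A_i=\mathbb Z_{A_i}$ with $A_i\ge2$, and $A=\prod_iA_i$. We write $[k]=\{1,\dots,k\}$. Tildes hide logarithmic factors, whose exponents may depend on $n$.

**Causal Markov Games.** We use the conditional model of Maiti and Bareinboim [2026], with stage-dependent mechanisms. Episodes start at a fixed state $s_1$. At stage $t\in[H]$ and state $s$, fresh latent variables produce intuitions $\theta=(\theta_1,\dots,\theta_n)\sim\rho_t(\cdot\mid s)$. Agent $i$ sees $(s,\theta_i)$ and executes $x_i$. The rewards $Y_i\in[0,1]$ and the next state $s'\sim P_t(\cdot\mid s,\theta,x)$ have a joint law determined by $(t,s,\theta,x)$.

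Each $\theta_i$ lies in a known set of $T\le\min_iA_i$ actions. Thus $T=1$ gives Markov games, and $T=A_1=\dots=A_n$ leaves intuitions unrestricted.

**Equilibria.** A counterfactual policy of agent $i$ is a family of distributions $\pi_{i,t}(x_i\mid s,\theta_i)$. Let $W_i^\pi$ be the expected total reward of agent $i$ under the product policy $\pi$. Then $\pi$ is an *$\epsilon$-Causal Nash Equilibrium* ($\epsilon$-CNE) if no agent gains more than $\epsilon$ by switching to another counterfactual policy. For $T=1$, this is a Markov $\epsilon$-Nash equilibrium.

### 1.2 Related Work

Coarse correlated equilibria can be learned without the factor $A$ [Jin et al., 2021]; Chen et al. [2026] survey the known minimax results. For Nash equilibria, the closest lower bounds count payoff queries in one-shot games. At constant accuracy, they give $2^{\Omega(n)}$ for binary actions [Rubinstein, 2016] and $m^{2-o(1)}$ for two players with $m$ actions [Göös and Rubinstein, 2018]. Song et al. [2022] give an exponential sample bound for *pure* equilibria. We know of no earlier bound of order $A/\epsilon^2$ for mixed Nash equilibria of tabular Markov games.

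Our lower bound borrows the following tools:

- the path embedding of Hirsch et al. [1989];
- the gates, averaging, and forced mixing of Daskalakis et al. [2009] and Chen et al. [2009];
- the use of private types as gates [Rubinstein, 2018];
- fixed-point circuits with oracle gates [Bernasconi et al., 2026];
- the relational adversary method [Aaronson, 2006], with a product argument in the spirit of Shaltiel [2003].

We add an oracle encoding that forces the learner to pay for every joint action, for the noise, and for the intuitions at once.

Our algorithm combines layerwise exploration [Qiao et al., 2022], logarithmic occupancy design [Li et al., 2024], importance weighting over policy classes [Dudík et al., 2011], and total-variance bounds [Azar et al., 2013].

## 2 The Minimax Rate

In this section, we define the learning problem and state the main results.

**Definition 2.1 (Minimax Sample Complexity).** Before each episode, a learner selects a joint counterfactual policy, possibly at random. In the *FO* setting it observes all states, intuitions, executed actions, and rewards. In the *NO* setting it observes the same data without any intuitions. We write $K_{\rm FO}(\epsilon)$ and $K_{\rm NO}(\epsilon)$ for the least number of episodes with which some learner outputs an $\epsilon$-CNE with probability at least $2/3$, in every CMG with the given parameters. □

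Clearly $K_{\rm FO}\le K_{\rm NO}$. The complexity for a learner that sees only its own intuition lies between the two.

**Theorem 2.2 (Minimax Rate).** *For every $n\ge2$ there is a constant $C$ such that the following holds. Let $H\ge4$, $S\ge3$, $\min_iA_i\ge(\log A)^C$, and $\epsilon\le(HSA)^{-C}$. Then*

$$K_{\rm FO}(\epsilon)=\widetilde\Theta\Big(\frac{H^3SA}{\epsilon^2}\,T\min\{H,T^{n-1}\}\Big).$$

*If $H\le T^{n-1}$, then $K_{\rm NO}(\epsilon)$ has the same order.*

With $m$ actions per agent, the theorem gives the following rates.

| Model | Minimax number of episodes |
|---|---|
| Markov game | $\widetilde\Theta(H^3Sm^n/\epsilon^2)$ |
| CMG with $T=m$ and $H\le m^{n-1}$, FO or NO | $\widetilde\Theta(H^4Sm^{n+1}/\epsilon^2)$ |
| CMG with $T=m$ and $H\ge m^{n-1}$, FO | $\widetilde\Theta(H^3Sm^{2n}/\epsilon^2)$ |

The extra factor $A=m^n$ is therefore the true cost of the counterfactual layer at long horizons. At shorter horizons the cost is $Hm$. Thm. 2.2 follows from Thms. 3.1 and 3.2 together with the next result.

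**Theorem 2.3 (Lower Bound).** *For every $n\ge2$ there is a constant $C$ such that, if $H\ge4$, $S\ge3$, $\min_iA_i\ge(\log A)^C$, and $\epsilon\le(HA)^{-C}$, then*

$$K_{\rm FO}(\epsilon)\ge\frac{H^3SA\,T\min\{H,T^{n-1}\}}{\epsilon^2(\log A)^C}.$$

*For $T=1$, the bound holds for all $\epsilon\le H(\log A)^{-C}$.*

The proof is in Appendix A. It places an independent search problem at each of $\Omega(HS)$ stage–state pairs. Agents 1 and 2 jointly simulate a circuit whose solutions all identify the end of a hidden path. The circuit consults the path through an oracle.

Agents $2,\dots,n$ spell an oracle address with their actions and intuitions. Agent 1 reads the answer by locating slightly favorable actions. Each answer is secret-shared across agent 1's intuitions, which the learner cannot choose. Finally, each episode yields at most one noisy observation of the oracle.

## 3 Learning at the Minimax Rate

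We now give an algorithm with two modes. The *direct* mode uses logged intuitions (Sec. 3.1), and the *probe* mode does not (Sec. 3.2).

A *rule* $f=(f_1,\dots,f_n)$ maps each agent's intuition to an action, so there are $A^T$ rules. A *pure policy* assigns a rule $\pi_t(s)$ to each $(t,s)$. A *probe* is the rule $x_i=\theta_i+c_i \bmod A_i$, where the learner draws the shifts $c_i$ independently and uniformly. Under a probe, $x$ is uniform and independent of $\theta$, and the learner recovers $\theta=x-c$.

Fix a failure probability $p$ and large absolute constants $c_1\ll c_2$. Set

$$\iota=\log\frac{nHSA}{p},\qquad \lambda=\frac{\epsilon}{32H^2},\qquad N_0=\Big\lceil \frac{c_2H^3S^2AT^n\iota}{\lambda}\Big\rceil,\qquad K=N_0+\Big\lceil \frac{c_2H^3SAD}{\epsilon^2}\Big\rceil.$$

Here $D=\iota T^n$ in direct mode and $D=H(T\log A+\iota)$ in probe mode.

**Algorithm 1.**

*Phase 1: Reachability.* We estimate $q_t(\theta,x,s'\mid s)=\rho_t(\theta\mid s)P_t(s'\mid s,\theta,x)$ in increasing order of $t$. Let $\hat d^\pi_t(s)$ be the occupancy computed from $\hat q_1,\dots,\hat q_{t-1}$. For each $s$:

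1. Run $N_0$ episodes of a pure policy maximizing $\hat d_t^\pi(s)$, with a probe at stage $t$.
2. If $(\theta,x,s')$ is seen at $(t,s)$ at least $c_1H^2\iota$ times, *retain* it. Set $\hat q_t$ to $A$ times its frequency among the visits to $(t,s)$.
3. Set all other entries to zero.

Let $\mathcal R=\{(t,s):\max_\pi\hat d_t^\pi(s)\ge\lambda/(HS)\}$.

*Phase 2: Sampling.* For a pure policy $\pi$, define

$$m^\pi_t(s,\theta,x)=\begin{cases}\hat d_t^\pi(s)\,\mathbf 1\{\pi_t(s)(\theta)=x\}&\text{in direct mode},\\ \hat d^\pi_t(s)/(HA)&\text{in probe mode}.\end{cases}$$

Choose a distribution $\nu$ on pure policies so that $m=\mathbb E_\nu m^\pi$ maximizes $\sum_{(t,s)\in\mathcal R,\theta,x}\log m_t(s,\theta,x)$. Put $m_t(s)=\sum_xm_t(s,\theta,x)$, which does not depend on $\theta$.

Let $\mu$ draw rule $f$ at $(t,s)$ with probability proportional to $\mathbb E_\nu[\hat d_t^\pi(s)\mathbf 1\{\pi_t(s)=f\}]$. Run $K$ episodes of $\mu$. In direct mode, every step is a sample. In probe mode, one uniformly chosen stage is replaced by a probe, and only that step is a sample. Keep the first $\lceil Km_t(s)/(2e)\rceil$ samples at each $(t,s)\in\mathcal R$.

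*Phase 3: Planning.* Start from $\hat W_{H+1}=0$ and work backwards. Let $\hat Q_{t,i}(s,f)$ be the weighted average of $Y_i+\hat W_{t+1,i}(s')$ over the samples at $(t,s)$, with weights proportional to $\mathbf 1\{x=f(\theta)\}/m_t(s,\theta,x)$. Set it to zero if all weights vanish or $(t,s)\notin\mathcal R$.

Compute a mixed Nash equilibrium of the finite game in which agent $i$ chooses $f_i$ and receives $\hat Q_{t,i}(s,f)$. Its strategies define $\hat\pi_t(s)$, and its payoffs define $\hat W_t(s)$. Return $\hat\pi$.

### 3.1 Learning with Observable Natural Actions

**Theorem 3.1 (Direct Mode).** *For $\epsilon\le1$, the direct mode returns an $\epsilon$-CNE with probability at least $1-p$. The number of episodes it uses is*

$$\widetilde O\big(H^3SAT^n/\epsilon^2+H^6S^3AT^n/\epsilon\big).$$

### 3.2 Learning without Observable Natural Actions

A probe may derail the rest of an episode, which costs a factor $H$. In return, it explores all intuitions evenly, which replaces $T^n$ by the logarithm of the number of rules.

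**Theorem 3.2 (Probe Mode).** *For $\epsilon\le1$, the probe mode returns an $\epsilon$-CNE with probability at least $1-p$ in the NO setting. The number of episodes it uses is*

$$\widetilde O\big(H^4SAT/\epsilon^2+H^6S^3AT^n/\epsilon\big).$$

Both proofs are in Appendix B.

## 4 Conclusions

At high accuracy, learning a Nash equilibrium of a Markov game costs as much as solving an MDP over its joint actions. Counterfactual policies multiply this cost by $T\min\{H,T^{n-1}\}$.

Our bounds match for a fixed number of agents and inverse-polynomial accuracy. They count episodes, and the algorithm is not computationally efficient. We do not determine $K_{\rm NO}$ when $T>1$ and $H>T^{n-1}$. In that range it lies between the bounds of Thms. 2.3 and 3.2.

# Supplementary Material

## A Proofs for Section 2

We first turn a path-following problem into a circuit (A.1) and embed the circuit in a game (A.2). We then show that equilibria solve the problem (A.3) and that solving it takes many episodes (A.4, A.5).

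### A.1 A Hidden Path and Its Threshold System

Let $V=\{0,1\}^d$, $M=2^d$, and $d'=2d+2$. For a permutation $\phi$ of $V$ with $\phi(0)\ne0$, call $v_*=\phi^{-1}(0)$ its *end*. The oracle $O_\phi:V\to\{0,1\}^{d'}$ returns $(\phi(v),\phi^{-1}(v))$, except that $\phi(v_*)$ and $\phi^{-1}(0)$ are replaced by blanks. The first lemma is a version of the construction of Hirsch et al. [1989].

**Lemma A.1 (Path Embedding).** *There is an absolute constant $\gamma>0$ such that each $\phi$ has an $O(1)$-Lipschitz map $F:[0,1]^{d'}\to[0,1]^{d'}$, in the sup norm, with two properties.*

1. *Any $x$ with $\|F(x)-x\|_\infty\le\gamma$ determines $v_*$.*
2. *On any fixed grid, $F$ can be evaluated to any fixed accuracy by a Boolean circuit of size $d^{O(1)}$ with $O(1)$ calls to $O_\phi$.*

*Neither the decoding rule nor the circuit depends on $\phi$.*

*Proof.* Work in $[-1,1]^{d'}\subset\mathbb C\times\mathbb R^d\times\mathbb R^d$ with the norm $\max\{|\omega|,\|a\|_\infty,\|b\|_\infty\}$. Rescaling changes only constants. Call $\arg\omega$ the *phase*. For $v\ne v_*$ and $\tau\in[0,1]$, put

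$$\Gamma_v(\tau)=\big(e^{2\pi i\tau},\ v+(2\tau-1)_+(\phi(v)-v),\ v+\min\{2\tau,1\}(\phi(v)-v)\big).$$

These arcs have speed at most 7. Their union $\Gamma$ consists of cycles and one path from $y_0=(1,0,0)$ to $(1,v_*,v_*)$.

*Separation.* Two points of $\Gamma$ at distance $\Delta\le1/3$ are joined by a subarc of parameter length at most $\Delta/4$. Indeed, their phases differ by at most $\Delta/4$ turns. After moving them to the same phase, their distance is at most $11\Delta/4<1$. Distinct points of $\Gamma$ with the same phase are at distance 1, because $a=v$ for $\tau\le1/2$ and $b=\phi(v)$ for $\tau\ge1/2$.

*The map.* For $x$ within $1/100$ of a point of $\Gamma$, move that point along $\Gamma$ to the phase of $x$, stopping if the path ends. Call the result $y(x)$. By separation, $y$ is well defined and locally $O(1)$-Lipschitz. Moreover, $r=\|x-y\|$ satisfies $\mathrm{dist}(x,\Gamma)\le r\le3\,\mathrm{dist}(x,\Gamma)$.

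Let $y^\tau$ be $y$ moved by parameter $\tau$, again stopping at the ends. With $h=10^{-3}$, define

$$F(x)=\begin{cases}y^{(1-2r/h)/4}&r\le h,\\ wy^{-1/4}+(1-w)y_0,\quad w=2-r/h,&h\le r\le2h,\\ y_0&\text{otherwise.}\end{cases}$$

The pieces agree on their boundaries, so $F$ is $O(1)$-Lipschitz.

*Approximate fixed points.* Suppose $\|F(x)-x\|\le\gamma\le h/12$.

If $F(x)\in\Gamma$, then $r\le3\gamma$, so $F(x)=y^\tau$ with $\tau\in[1/8,1/4]$. Since $\|y^\tau-y\|\le4\gamma$, the motion was stopped. Hence $F(x)=(1,v_*,v_*)$, and rounding $x$ gives $v_*$.

If $F(x)\notin\Gamma$, we are in the middle case with $y^{-1/4}\ne y_0$. The complex coordinates of $y$ and $y^{-1/4}$ are then orthogonal. Since $\|F(x)-y\|\le3h$, taking the inner product with the complex coordinate of $y$ gives $1-3h\le1-w$. Thus $\|F(x)-y_0\|\le6h$ and $\|y-y_0\|\le9h$. Separation now gives $y^{-1/4}=y_0$, a contradiction.

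*Evaluation.* Near $\Gamma_v$, rounding $a$ gives $v$ or rounding $b$ gives $\phi(v)$. Following the oracle for two steps in both directions from these two strings finds every arc needed. The remaining arithmetic has polynomial size. □

**Definition A.2 (Threshold System).** A threshold system has variables $z_k\in[0,1]$, gates, and calls. A *gate* is an affine function $\ell_k(z)=a_{k0}+\sum_la_{kl}z_l$ with $|a_{k0}|+\sum_l|a_{kl}|\le1$ and output $z_k$. A *call* has $d$ input variables and $d'$ output variables. Each variable is the output of exactly one gate or call. We say that $z$ is an *$\eta$-solution* for $O$ if:

1. $\ell_k(z)\ge\eta$ implies $z_k\ge1-\eta$, and $\ell_k(z)\le-\eta$ implies $z_k\le\eta$;
2. whenever the inputs of a call are within $\eta$ of a string $v$, its outputs are within $\eta$ of $O(v)$. □

**Lemma A.3 (Circuit).** *There is a threshold system of size $d^{O(1)}$, with $\eta=\Theta(1/d)$ and $\eta\le1/100$, such that for every $\phi$, every $\eta$-solution for $O_\phi$ determines $v_*$ by a fixed rule.*

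*Proof.* The gate $(3/2-z-z')/4$ computes NAND on inputs within $\eta$ of bits, so we can simulate Boolean circuits with oracle calls.

Take variables $x_1,\dots,x_{d'}$ and a small constant $\Delta$. Put $\eta=\Delta/(8d'+4)$. For each $c=0,\dots,2d'$, build a separate *copy*. It compares every $x_j$ with each threshold $u\in[0,1]\cap\Delta(\mathbb Z+c/(2d'+1))$, using the gate $(x_j-u)/2$.

Each $x_j$ is closer than $2\eta$ to a threshold of at most one copy. Hence at least $d'+1$ copies are *clean*: all their comparisons are correct, and they locate $x$ to within $\Delta$.

By Lemma A.1, each copy can then compute a bit for every $j$ with the following property. In a clean copy, the bit is 1 if $F_j(x)-x_j>\gamma$ and 0 if $F_j(x)-x_j<-\gamma$. Give $x_j$ the gate $(\bar b_j-1/2)/2$, where $\bar b_j$ averages these bits over all copies.

If $F_j(x)-x_j>\gamma$, the clean majority makes this gate at least $\eta$. Then $x_j\ge1-\eta$, which contradicts $F_j\le1$ because $\eta<\gamma$. The other sign is symmetric, so $\|F(x)-x\|_\infty\le\gamma$. □

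### A.2 The Hard Games

Write polylog for any quantity at most $(\log A)^{O(1)}$. We choose large constants $C_0$, $C_1$, and $C$ in that order. Implicit constants may depend on $n$ and on the constants already chosen, but never on $C$.

**Parameters.** If $T\ge(\log A)^{C_0}$, we use the *causal variant*. Otherwise we use the *plain variant*, which is a Markov game. This suffices because $T^n$ is then polylog. Define:

- $B_i$ as the largest power of two at most $A_i/(\log A)^{C_0}$;
- in the causal variant, $N=\lfloor T/(\log A)^{C_0}\rfloor$, and $L$ as the largest power of two at most $\min\{N,H^{1/(n-1)}\}$;
- in the plain variant, $N=L=1$;
- $R=L^{n-1}\le H$ and $\delta=(\epsilon/H)(\log A)^{C_1}$.

An *address* is a string $v=(\beta_i,\xi_i)_{i\ge2}$. Each *block* $\beta_i$ has $\log_2B_i$ bits and each *position* $\xi_i$ has $\log_2L$ bits. Thus $M=R\prod_{i\ge2}B_i$ and $d=O(\log A)$. Put $J=\lceil\log_2(300d'N)\rceil$.

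Let $\Lambda=HA$ in the causal variant and $\Lambda=\log A$ in the plain variant. A quantity is *noticeable* if it is at least $\Lambda^{-O(1)}$, and *negligible* if it is at most $(\epsilon/H)\Lambda^{O(1)}$. By hypothesis, $\epsilon/H\le\Lambda^{-C}$. For large $C$, every negligible quantity below is therefore far smaller than every noticeable one. In particular, $\delta\le1/4$.

**Secrets.** There are $S-2$ *live* states, including $s_1$, and two absorbing states, *win* and *lose*. Each pair $(t,s)$ with $s$ live and $2\le t\le\lfloor H/2\rfloor+1$ is a *site*. There are at least $HS/9$ sites.

Independently at each site, draw $\phi$ uniformly subject to $\phi(0)\neq0$. For each address $v$ and *coordinate* $c=(o,h,j)\in[d']\times[N]\times[J]$, draw a *key* $u(v,c)\in[B_1]$. The keys are uniform subject to

$$\sum_{j=1}^Ju(v,(o,h,j))\equiv O_\phi(v)_o\pmod 2\qquad\text{for all }v,o,h.\tag{1}$$

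**Extended system.** Take the system of Lemma A.3 and extend each call $g$ as follows.

- For each input $z$, add a *pointer* gate $(z-1/2)/2$.
- For each coordinate $c$, add a variable $z_{g,c}$ with no gate.
- For each $(o,h)$, add gates computing the XOR of $z_{g,(o,h,j)}$ over $j$.
- Give output $o$ the gate $(\bar b-1/2)/2$, where $\bar b$ averages these XORs over $h$.

**Roles.** At a site, each agent has a role and chooses an item from that role's menu.

| Agent | Role | Menu |
|---|---|---|
| 1 | gate $k$ | a bit |
| 1 | reader $(g,c)$ | a guess in $[B_1]$ |
| 2 | variable $k$ | a bit |
| each $i\ge2$ | addresser $(g,\xi_i)$ | a block $\beta_i$, or abstain |

Each agent has a *nominal* distribution $p_i$ on its roles. In the causal variant, it is uniform over the agent's kinds of role, and uniform within each kind. In the plain variant, it is uniform over all the agent's roles.

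In both variants, a reader role has nominal probability at least $1/(N\,\mathrm{polylog})$, and an addresser role at least $1/(L\,\mathrm{polylog})$. The smallest nominal probability $p_0$ is noticeable. Put $\zeta=p_0/32$.

**Net rewards.** These are zero except in three cases.

1. Agent 1 has gate role $k$ and plays $b$. It gets $p_0ba_{k0}/4$. If agent 2 has variable role $l$ and plays $b'$, it also gets $p_0bb'a_{kl}/(4p_2(l))$.
2. Agent 2 has a variable role, and agent 1 has the corresponding gate or reader role. Agent 2 gets $\zeta/L$ if its bit equals agent 1's bit, or the parity of agent 1's guess, respectively.
3. Agent $i$ has role $(g,\xi_i)$ and plays a block $\beta_i$. It gets $\zeta$. It loses $1/4$ if agent 1 has the pointer role for one of agent $i$'s address bits in call $g$, and disagrees with that bit of $(\beta_i,\xi_i)$.

**Transitions.** A *read* of $(v,c)$ occurs when agent 1 has role $(g,c)$ and all other agents are addressers of the same call $g$ who play blocks. Their blocks and positions form $v$.

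An *exit* occurs with a probability specified below. It leads to win with probability $1/2+\delta$ if there was a read and agent 1 guessed $u(v,c)$. It leads to win with probability $1/2$ in all other cases. The remaining probability goes to lose. Without an exit, and at live stages that are not sites, the next state is a uniform live state.

Away from sites, all rewards are $1/2$, except that agent 1 gets 1 in win and 0 in lose. Winning rather than losing is thus worth between $H/4$ and $H$ to agent 1, and nothing to the others.

**The causal variant.** Roles are independent latent variables with the nominal distributions, and each agent's intuition is its role. There are at most $N\,\mathrm{polylog}\le T$ roles per agent when $C_0$ is large. Actions map onto menu items by fixed surjections. The reward is $1/2$ plus the net reward. An exit has probability $R/(8H)$ after a read and is impossible otherwise.

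**The plain variant.** An action of agent $i$ consists of a role, a menu item, and a prediction of the role of agent $i+1 \pmod n$. There are at most $A_i$ such triples, and we pad with duplicates. With $\zeta'=\eta p_0^2/8$, the reward is

$$\tfrac13\mathbf 1\{i\text{ predicts correctly}\}+\tfrac13\mathbf 1\{i\text{'s role is mispredicted}\}+\zeta'\big(\tfrac12+\text{net reward}\big).$$

An exit has probability $1/(8H)$ whatever the actions.

### A.3 Equilibria Reveal the Ends

Fix an $\epsilon$-CNE. The *regret* at a site is the most any agent can gain, conditional on being there, by changing its behavior at that site alone. The *reading regret* is the most agent 1 can gain in this way by changing only its guesses. A site is *good* if its regret is negligible and its reading regret is $O(\epsilon/H)$.

For a call $g$ and an agent $i\ge2$, call $(\beta_i,\xi_i)$ *leading* if it agrees with each corresponding pointer bit with probability greater than $1/2$. At most one string is leading. Under the nominal distributions, any other string has expected net reward at most $\zeta-p_0/8=-3\zeta$.

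**Lemma A.4 (Most Sites Are Good).** *At least $9/10$ of the sites are good. In the causal variant, let $w_{t,i}$ be the expected net reward of agent $i\ge2$ from stage $t$ on, given that play is live at $t$. Then $-4\epsilon\le w_{t+1,i}\le H\zeta/L$ for every stage $t$ with sites.*

*Proof.* Consider the causal variant. An addresser has the leading position with probability at most $1/L$. Its expected net reward is thus at most $\zeta/L$, and the same holds in a variable role. This gives the upper bound on $w$.

We show by induction that play is live at stage $t$ with probability at least $1/2$. If this holds at $t$, play is live at $t+1$ with probability at least $1/4$, because $R\le H$. Abstaining from then on has nonnegative net reward, so $w_{t+1,i}\ge-4\epsilon$.

Consequently, a non-leading string at stage $t$ is noticeably worse than abstaining. The average regret over the sites of stage $t$ is at most $2n\epsilon$, which is negligible. Non-leading strings therefore have negligible probability at that stage.

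A read with only leading strings has probability at most $1/R$. Hence the conditional exit probability at stage $t$ is at most $1/(4H)$. Summing this bound over the stages so far completes the induction.

In the plain variant, the occupancy of the sites does not depend on the policy, and play stays live with probability at least $1/2$. Gains at different sites therefore add up, and the average regret is $O(\epsilon/H)$.

In both variants, guesses do not affect the occupancy of sites, so the average reading regret is $O(\epsilon/H)$. Markov's inequality finishes the proof. □

**Lemma A.5 (Good Sites Solve the System).** *At a good site, let $z_k$ be the probability that agent 2 plays 1 in variable role $k$. Then $z$, restricted to the original system, is an $\eta$-solution for $O_\phi$.*

*Proof. Roles.* In the plain variant, suppose agent $i$ has $r\le1/p_0$ roles. It can switch to a uniform role, which changes the other terms of its payoff by at most $\zeta'+\delta$. Its role is therefore predicted with probability at most $1/r+3\zeta'$, up to a negligible error.

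Its predecessor can switch to predicting the likeliest role, so no role has probability above $1/r+4\zeta'$. All role probabilities are then within relative error $4r^2\zeta'\le\eta/2$ of nominal. In the causal variant they are exactly nominal.

In both variants, every role thus has noticeable probability. An item that is noticeably worse than another item in the same role is played with negligible probability.

*Gates.* In gate role $k$, playing 1 rather than 0 changes agent 1's expected net reward by $p_0(\ell_k(z)\pm\eta/2)/4$ and does not affect transitions. If $|\ell_k(z)|\ge\eta$, agent 1 plays the correct bit up to negligible probability. Agent 2 then has a noticeable incentive to copy it. So condition 1 of Def. A.2 holds for every gate of the extended system.

*Addresses.* Suppose the inputs of call $g$ are within $\eta$ of $v$. The pointer bits then equal those of $v$ up to negligible probability, so the parts of $v$ are the leading strings. Other strings are noticeably worse than abstaining, and have negligible probability.

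A leading string earns net reward $\zeta$, up to a negligible error. In the plain variant, playing it has no other effect on the addresser's payoff. In the causal variant, it may cause an exit. The other agents complete the read with probability at most $L^{-(n-2)}$, up to a negligible error. By Lemma A.4, the expected loss is at most

$$L^{-(n-2)}\cdot\frac{R}{8H}\cdot\frac{H\zeta}{L}=\frac\zeta8,$$

again up to a negligible error. The leading string is thus noticeably better than abstaining. Up to negligible probability, each addresser plays its block of $v$ when it has the position in $v$, and abstains otherwise.

*Reading.* Let $\alpha_c$ be the probability that agent 1 misses $u(v,c)$ in role $(g,c)$, and let $\bar\alpha$ be the average over $c$. By correcting all these guesses, agent 1 gains at least

$$\frac{\bar\alpha}{R\,\mathrm{polylog}}\cdot\frac{R}{8H}\cdot\frac{\delta H}{4}-\delta\cdot\text{negligible}.$$

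This gain is $O(\epsilon/H)$, and the polylog factor does not depend on $C_1$. For large $C_1$, we get $\bar\alpha\le1/(100d'J)$.

At most $N/25$ coordinates then have $\alpha_c>1/4$. At every other coordinate, agent 2 has a noticeable incentive to play the parity of $u(v,c)$. By (1), for each $o$, at least $24/25$ of the XORs are within $\eta$ of $O_\phi(v)_o$. The output gate gives condition 2. □

### A.4 Finding an End Requires Many Queries

The secrets affect the data only through the outcome of an exit that accompanies a read. Call such an event a *query* to $(v,c)$ at that site. Each episode contains at most one query.

Put $Z=\lfloor B_1/(48\delta^2)\rfloor$. An address at a site is *opened* once one of its coordinates has been queried $Z$ times.

**Lemma A.6 (Unopened Addresses Are Hidden).** *Suppose two oracles at one site agree outside a set of at most three addresses. Draw the keys as in (1), and stop the learner when an address in this set is opened. The two laws of the stopped transcript are within $1/100$ in total variation.*

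*Proof.* We pass from one oracle to the other by changing at most $3d'N$ of the constraints (1), one at a time. It suffices to show that each change costs at most $2^{-J}$. Condition on all keys except the $J$ keys in the changed constraint.

Let $\mathbb P_0$ be the law under which queries to these $J$ coordinates return fair coins. Let $X_j(u)$ be the likelihood ratio, relative to $\mathbb P_0$, contributed by coordinate $j$ if its key is $u$. The transcript under parity $b$ has density

$$\mathbb E_{u\in[B_1]^J}\Big[\big(1+(-1)^{b+\sum_ju_j}\big)\prod_jX_j(u_j)\Big].$$

The total variation distance between the two parities is therefore

$$\mathbb E_0\prod_j|D_j|,\qquad D_j=\frac1{B_1}\sum_u(-1)^u\big(X_j(u)-1\big).$$

Let $\psi(X)=X-1-\ln X\ge(\sqrt X-1)^2$. Factoring $X-1$ and applying the AM–GM inequality gives $|X-1|\le(X+1)/8+4\psi(X)$. Let $Z_j\le Z$ count the queries to coordinate $j$ so far. Then

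$$|D_j|\le\Psi_j:=\frac1{B_1}\sum_u\Big[\frac{X_j(u)+1}8+4\psi(X_j(u))\Big]+\frac{12\delta^2(Z-Z_j)}{B_1}.$$

A query to coordinate $j$ changes only the ratio $X_j(u)$ of the guessed $u$. Under $\mathbb P_0$, it preserves the mean of that ratio. It raises the mean of $\psi(X_j(u))$ by $-\frac12\ln(1-4\delta^2)\le3\delta^2$, which the increase in $Z_j$ offsets.

Only one factor changes at a time, so $\prod_j\Psi_j$ is a nonnegative supermartingale. Each factor starts at $1/4+12\delta^2Z/B_1\le1/2$, which proves the claim. □

**Lemma A.7 (One Site).** *Let $\hat v$ be any estimate of $v_*$ at a site, and let $\omega$ be the expected number of addresses opened there. Then*

$$\Pr(\hat v=v_*)\le\frac1{100}+\frac{3\omega+1}{M-2}.$$

*Proof.* Draw $v$ uniformly from $V\setminus\{0,v_*\}$. Obtain $\phi'$ from $\phi$ by exchanging the images of $v$ and $v_*$. The end of $\phi'$ is $v$. The map $(\phi,v)\mapsto(\phi',v_*)$ is an involution, so the two pairs have the same law. The oracles differ only at $v_*$, $v$, and $\phi(v)$.

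Stop the learner when one of these three addresses is opened. Let $\mathcal E$ be the event that $v_*$ is opened at that time, or that the learner finishes unstopped and outputs $v_*$.

Under $\phi$, the event $\mathcal E$ holds whenever $\hat v=v_*$ and neither $v$ nor $\phi(v)$ is ever opened. Given $\phi$ and the full run, each of these two addresses is uniform on a set of size $M-2$. Hence

$$\Pr\nolimits_\phi(\mathcal E)\ge\Pr(\hat v=v_*)-\frac{2\omega}{M-2}.$$

Given $\phi'$ and the full run under $\phi'$, the address $v_*$ is uniform on a set of size $M-2$. Hence $\Pr_{\phi'}(\mathcal E)\le(\omega+1)/(M-2)$. Lemma A.6 bounds the difference between the two probabilities. □

### A.5 Proof of Theorem 2.3

Suppose a learner succeeds with $K$ episodes. Decode its output at every site by the rule of Lemma A.3. By Lemmas A.4 and A.5, the decoded end at a uniformly chosen site is correct with probability at least $\frac23\cdot\frac9{10}$. Since $M$ is large, Lemma A.7 shows that the average of $\omega$ over sites is at least $M/6$.

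Let $\kappa$ be the expected number of queries at a site. We claim that

$$\omega\le\frac{4\kappa}{NZ}+1.$$

This is immediate in the plain variant, where $N=1$.

In the causal variant, the coordinate of a query is uniform given the past and the address. This is because it is part of agent 1's intuition and does not affect whether a read or an exit occurs. A fixed coordinate therefore receives $Z$ of the first $\lfloor NZ/4\rfloor$ queries to an address with probability at most $(e/4)^Z$. Since $Z\ge\lfloor B_1/3\rfloor$, these probabilities sum to at most 1 over all addresses and coordinates when $C$ is large. Every other opened address has received more than $NZ/4$ queries, which proves the claim.

The values $\kappa$ sum to at most $K$ over the sites. Therefore

$$K=\Omega(HS\cdot MNZ)=\Omega\Big(\frac{HS\,NR\prod_iB_i}{\delta^2}\Big)\ge\frac{H^3SA\,T\min\{H,T^{n-1}\}}{\epsilon^2\,\mathrm{polylog}}.\qquad\square$$

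## B Proofs for Section 3

We treat both modes together. The concentration events below hold jointly with probability at least $1-p$ when $c_1$ and $c_2$ are large. Bounds for pure policies extend by linearity to policies that draw their rules independently at each $(t,s)$.

### B.1 Reachability and Coverage

Let $\bar d^\pi_t(s)$ be the true probability of reaching $(t,s)$ through retained transitions only.

**Lemma B.1 (Reachability).** *For every $\pi$, we have $e^{-1}\hat d^\pi\le\bar d^\pi\le e\,\hat d^\pi$. Moreover, $\pi$ uses an unretained transition or leaves $\mathcal R$ with probability at most $4\lambda$.*

*Proof.* Given the number of visits to $(t,s)$, the count of $(\theta,x,s')$ is binomial with success probability $q_t/A$. By Bernstein's inequality, each retained estimate is within a factor $e^{\pm1/H}$ of the truth. Multiplying along paths gives the first claim.

Let $\alpha$ be the true probability that the Phase 1 policy for $(t,s)$ reaches it. The first claim gives $\bar d_t^\pi(s)\le e^2\alpha$ for all $\pi$. By Chernoff's inequality, an unretained transition satisfies $N_0\alpha q_t/A=O(c_1H^2\iota)$.

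A pure policy has at most $HS^2T^n$ candidates for its first unretained transition. Each has probability $O(c_1AH^2\iota/N_0)$, and the total is at most $\lambda$. Leaving $\mathcal R$ through retained transitions adds at most $e\lambda$. □

Define the *cost* of a rule by

$$\chi_t(s,f)=\begin{cases}\iota\sum_\theta 1/m_t(s,\theta,f(\theta))&\text{in direct mode},\\ (T\log A+\iota)\,A/m_t(s)&\text{in probe mode}.\end{cases}$$

**Lemma B.2 (Coverage).** *Every pure policy satisfies*

$$\sum_{(t,s)\in\mathcal R}\hat d^\pi_t(s)\,\chi_t(s,\pi_t(s))\le HSAD.$$

*Moreover, Phase 2 collects the required samples.*

*Proof.* First-order optimality of $\nu$ gives

$$\sum_{(t,s)\in\mathcal R,\theta,x}\frac{m_t^\pi(s,\theta,x)}{m_t(s,\theta,x)}\le HST^nA.\tag{2}$$

In direct mode, multiplying by $\iota$ gives the first claim. In probe mode, the ratio does not depend on $(\theta,x)$. Then (2) reads $\sum_{(t,s)\in\mathcal R}\hat d_t^\pi(s)/m_t(s)\le H^2S$, which also gives it.

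Induction on $t$ shows that $\hat d^\mu=\mathbb E_\nu\hat d^\pi$. By Lemma B.1, each episode yields a sample at $(t,s)$ with probability at least $m_t(s)/e$. Applying (2) to a policy that maximizes $\hat d^\pi_t(s)$ gives $m_t(s)\ge\lambda/(H^3S^2AT^n)$ on $\mathcal R$. Thus $Km_t(s)\ge c_2\iota$, and Chernoff's inequality gives the second claim. □

### B.2 Estimation Error

Fix an agent and suppress its index. Let $Q_t(s,f)$ and $\sigma_t^2(s,f)$ be the true mean and variance of $G=Y+\hat W_{t+1}(s')$ under rule $f$.

**Lemma B.3 (Estimation).** *For all $(t,s)\in\mathcal R$ and all rules $f$,*

$$|\hat Q_t-Q_t|=O\Big(\sqrt{\sigma_t^2\chi_t/K}+H\chi_t/K\Big).$$

*Proof.* Generate in advance an independent list of i.i.d. samples for each $(t,s)$, and let Phase 2 consume these lists in order. Given Phase 1, the algorithm uses a prefix of fixed length from each list. Hence we may treat $\hat W_{t+1}$ as independent of the samples at stage $t$.

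Normalize the weights as $w=\mathbf 1\{x=f(\theta)\}\,m_t(s)/m_t(s,\theta,x)$. Then $\mathbb Ew=1$ and $\mathbb E[w(G-Q_t)]=0$. The error $\hat Q_t-Q_t$ is the sample mean of $w(G-Q_t)$ divided by the sample mean of $w$. We first bound the numerator.

In probe mode, $w(G-Q_t)$ has variance at most $A\sigma_t^2$ and magnitude at most $AH$. Bernstein's inequality and a union bound over the $A^T$ rules give the stated bound.

In direct mode, split the numerator by $\theta$. For each pair $(\theta,x)$, apply Bernstein's inequality to its weighted indicator, and also to that indicator times $G-\mathbb E[G\mid\theta,x]$. Then, simultaneously for all $f$, the term for $\theta$ deviates from its mean by

$$O\Bigg(\sqrt{\frac{\iota\,\rho_t(\theta\mid s)\,\mathbb E[(G-Q_t)^2\mid\theta,x=f(\theta)]}{Km_t(s,\theta,f(\theta))}}+\frac{H\iota}{Km_t(s,\theta,f(\theta))}\Bigg).$$

Summing over $\theta$ and applying Cauchy–Schwarz gives the stated bound.

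The same argument with $G-Q_t$ replaced by 1 shows that the denominator is at least $1/2$ whenever $\chi_t/K$ is below a small constant. Otherwise the lemma is trivial, since $\hat Q_t,Q_t\in[0,H]$. □

### B.3 Proof of Theorems 3.1 and 3.2

Let $\pi$ be $\hat\pi$ or a unilateral deviation from it by the fixed agent. Draw $(s_t,f_t)$ along a true trajectory of $\pi$, and define

$$E=\sum_t\mathbb E\,|\hat Q_t-Q_t|(s_t,f_t),\qquad \Sigma=\sum_t\mathbb E\,\sigma_t^2(s_t,f_t).$$

By the equilibrium property in Phase 3, $g_t(s)=\hat W_t(s)-\mathbb E_{f\sim\pi_t(s)}\hat Q_t(s,f)$ is nonnegative. It vanishes when $\pi=\hat\pi$. Telescoping gives

$$\Big|W^\pi-\hat W_1(s_1)+\sum_t\mathbb E\,g_t(s_t)\Big|\le E.\tag{3}$$

In particular, $\sum_t\mathbb Eg_t\le H+E$.

Let $\bar Q_t(s)=\mathbb E_{f\sim\pi_t(s)}Q_t(s,f)$. We have $G^2\le\hat W_{t+1}(s')^2+2H$. Jensen's inequality and a shift of the stage index then give

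$$\Sigma\le2H^2+\sum_t\mathbb E\big[\hat W_t(s_t)^2-\bar Q_t(s_t)^2\big]\le2H^2+2H\Big(E+\sum_t\mathbb Eg_t\Big)\le4H^2+4HE.$$

The exceptional trajectories of Lemma B.1 contribute at most $4H^2\lambda=\epsilon/8$ to $E$. For the rest, Lemmas B.1–B.3 and Cauchy–Schwarz yield

$$E\le\frac\epsilon8+O\Big(\sqrt{\frac{\Sigma\,HSAD}{K}}+\frac{H^2SAD}{K}\Big)\le\frac{3\epsilon}8+\frac E8,$$

where the last step uses $K\ge c_2H^3SAD/\epsilon^2$ and $\epsilon\le1$. Hence $E\le\epsilon/2$.

By (3), every deviation earns at most $\hat W_1(s_1)+\epsilon/2$, while $\hat\pi$ earns at least $\hat W_1(s_1)-\epsilon/2$. This holds for every agent, so $\hat\pi$ is an $\epsilon$-CNE.

The algorithm uses $HSN_0+K$ episodes, which gives both stated bounds. In probe mode, every intuition it uses is recovered from an executed action and a known shift. □
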